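\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hmargin=3cm,vmargin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\B}{\mathbb B}
\newcommand{\nR}{\nabla^{\rm R}}
\newcommand{\eps}{\varepsilon}

\title{Rolling against a sphere: Uniform controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{53C29, 53C20, 93B05}
\keywords{Rolling system, holonomy, quantitative controllability, sphere theorem}

\begin{document}

\begin{abstract}
Let $M$ be a complete oriented Riemannian manifold of dimension $n\geq2$ whose universal cover is not homeomorphic to a sphere. We estimate the length of the loops needed to produce every rotation of the unit sphere $S^n$ by rolling $M$ on it. Up to factors depending only on $n$, this length is $1+\rho$, where $\rho$ is the largest scale at which the rolling connection almost reduces to the normalizer of ${\rm U}(m+1)$, ${\rm Sp}(k+1)\cdot{\rm Sp}(1)$, $G_2$ or ${\rm Spin}(7)$. No bound on curvature, volume or injectivity radius is assumed.

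For even $n\neq6$, the length is therefore bounded by a constant depending only on $n$. The topological assumption cannot be dropped: no twisted sphere admits a bound valid for all its metrics.
\end{abstract}

\maketitle

\section{Introduction}

Geometric control theory decides whether a system can be steered by computing a group or a Lie algebra. Such an answer says little about how long the steering takes, since it can change abruptly under a small perturbation of the data. We take up the second question for a complete oriented Riemannian manifold $M$ of dimension $n\geq2$ that rolls, without slipping or twisting, on the unit sphere $S^n$.

The first question has been settled for this system. Chitour and Kokkonen~\cite{CK} showed that controllability means that a connection on $TM\oplus\R$, the rolling connection, has holonomy ${\rm SO}(n+1)$. Chitour, Godoy Molina, Kokkonen and Markina~\cite{CGKM} identified this holonomy with that of the cone over $M$, listed the possible groups, and recovered Sasakian and 3-Sasakian structures from them. The holonomy of cones had been studied by Gallot~\cite{Ga} and B\"ar~\cite{Ba}. Sufficient conditions for the controllability of general pairs of manifolds are given by Grong~\cite{Gr}. All these results are qualitative.

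Let $\ell(x)$ be the length needed to produce every rotation of the sphere by rolling along loops based at $x$. Let $\rho(x)$ be the supremum of the radii $\lambda$ such that, on the ball $B(x,\lambda)$, the rolling connection preserves up to an error $1/\lambda$ a structure of unitary, quaternionic, $G_2$ or ${\rm Spin}(7)$ type (Definition~\ref{def:rho}). Our main result, Theorem~\ref{th:main}, says that if the universal cover of $M$ is not homeomorphic to $S^n$, then
\[
C^{-1}\big(1+\rho(x)\big)\leq\ell(x)\leq C\big(1+\rho(x)\big),
\]
with a constant $C$ that depends \emph{only on $n$}. For these manifolds, the controllability criterion of~\cite{CGKM} is the case in which the three terms are infinite. If moreover $n$ is even and $n\neq6$, then $\rho=0$, so one length suffices for all the manifolds and all their complete metrics. To our knowledge this is new even for surfaces. The constant comes from a compactness argument and is not explicit.

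Related ideas appear in other settings. Ruh~\cite{Ru} used the same connection to study manifolds of pinched curvature. Ballmann, Br\"uning and Carron~\cite{BBC} related holonomy per unit length to eigenvalues, under a curvature bound. Sol\'orzano~\cite{So} studied the norm that the length of loops induces on a holonomy group. The difficulty here is that nothing is assumed about the local geometry of $M$, so the manifolds under consideration have no compactness property.

Section~2 fixes the notation and recalls earlier results. In Section~3 we show that, if the holonomy of all loops up to a given length lies near a subgroup, then there is an almost parallel reduction to that subgroup. Sections~4 and~5 treat two classes of subgroups for which such a reduction forces $M$ to be covered by a sphere. Section~4 also shows that spheres, including exotic ones, are true exceptions. The main theorem is proved in Section~6. There we also see, on contact manifolds, that the term $\rho$ is needed.

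\section{Preliminaries}

Riemannian manifolds are smooth, connected, oriented and of dimension $n\geq2$. Those called $M$ or $M_i$ are complete, while $N$ need not be. Paths in them are piecewise smooth. We put $G={\rm SO}(n+1)$, with a fixed bi-invariant metric, and write $H^0$ and $\mathfrak h$ for the identity component and the Lie algebra of a closed subgroup $H$.

\subsection{The rolling system}

A state of $(M,g)$ rolling on $S^n$ is an oriented isometry $T_xM\to T_{\widehat x}S^n$. Let $E=TM\oplus\R$, with the product metric $h$, and let $e=(0,1)$. Sending $e$ to $\widehat x$ extends a state to an isometry $E_x\to\R^{n+1}$. In this way the state space $Q$ becomes the principal $G$-bundle of oriented orthonormal frames of $E$. By~\cite{CK}, the rolling curves are the frames that are parallel for the \emph{rolling connection}
\[
\nR_XY=\nabla_XY-g(X,Y)e,\qquad\nR_Xe=X.
\]
Its curvature $\mathcal R$ is given by
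\begin{equation}\label{eq:curv}
\mathcal R(X,Y)Z=R(X,Y)Z-g(Y,Z)X+g(X,Z)Y,\qquad\mathcal R(X,Y)e=0.
\end{equation}
We write $P_\gamma$ for its parallel transport along $\gamma$, in $E$ and in every associated bundle. The length of a rolling curve is the length of its projection to $M$.

\begin{defi}
The control length $\ell(x)\in[0,\infty]$ is the infimum of the numbers $L$ such that every element of ${\rm SO}(E_x)$ equals $P_\gamma$ for some loop $\gamma$ at $x$ of length at most $L$.
\end{defi}

\subsection{Controllability and holonomy}

The following is the known qualitative answer; see~\cite{CK,CGKM}, and~\cite{Ga,Ba} for cones.

\begin{theorem}\label{th:known}
Let $M$ be simply connected and not isometric to the unit sphere. Then the rolling system fails to be controllable exactly when the holonomy of $\nR$ is contained in a conjugate of ${\rm U}(m+1)$ $(n=2m+1)$, ${\rm Sp}(k+1)\cdot{\rm Sp}(1)$ $(n=4k+3\geq7)$, $G_2$ $(n=6)$ or ${\rm Spin}(7)$ $(n=7)$.
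\end{theorem}

We shall use only the two algebraic results that lie behind it.

\begin{theorem}[Montgomery--Samelson, Borel; see~{\cite[7.13]{Be}}]\label{th:MS}
Up to conjugation in ${\rm O}(n+1)$, the closed connected subgroups of $G$ that are transitive on $S^n$ are $G$ and the following:
\begin{itemize}
\item ${\rm U}(m+1)$ and ${\rm SU}(m+1)$, for $n=2m+1$;
\item ${\rm Sp}(k+1)$, ${\rm Sp}(k+1)\cdot{\rm U}(1)$ and ${\rm Sp}(k+1)\cdot{\rm Sp}(1)$, for $n=4k+3$;
\item $G_2$, ${\rm Spin}(7)$ and ${\rm Spin}(9)$, for $n=6$, $7$ and $15$ respectively.
\end{itemize}
\end{theorem}

\begin{theorem}[Simons~\cite{Si}; for ${\rm Spin}(9)$, \cite{Al,BG}]\label{th:Simons}
Let $H\subset G$ be closed, connected and irreducible on $\R^{n+1}$. If $H$ is not transitive on $S^n$, or if $n=15$ and $H={\rm Spin}(9)$, then every algebraic curvature tensor with values in $\mathfrak h$ is $H$-invariant.
\end{theorem}

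Our aim is to replace the alternative in Theorem~\ref{th:known} by an estimate for $\ell$.

\section{Almost parallel structures and rolling holonomy}

\subsection{Special and rigid subgroups}

Let $H\subset G$ be closed, and give $G/H$ the quotient metric. An \emph{$H$-structure} on $N$ is a smooth section $\sigma$ of $Q/H\to N$. Let $\nR_X\sigma$ be the vertical part of $d\sigma(X)$. The \emph{defect} of $\sigma$ is the supremum of $|\nR_X\sigma|$ over all unit vectors $X$. If the defect is at most $\eps$, then every loop $\gamma$ at $x$ satisfies
\begin{equation}\label{eq:move}
{\rm dist}\big(P_\gamma\sigma(x),\sigma(x)\big)\leq\eps\,{\rm length}(\gamma).
\end{equation}

The group $H$ is the stabilizer of a vector $w$ in some orthogonal representation $W$ of $G$, see~\cite[Theorem 0.5.2]{Br}. We fix such a pair for each $H$. An $H$-structure is then a section of $\mathcal W=Q\times_GW$ with values in the orbit $Gw$. The two resulting norms of $\nR\sigma$ agree up to factors depending on $H$.

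\begin{defi}\label{def:rho}
A subgroup of $G$ is special if it is the normalizer in $G$ of an ${\rm O}(n+1)$-conjugate of one of the four groups in Theorem~\ref{th:known}. For $x\in M$, let $\rho(x)\in[0,\infty]$ be the supremum of the $\lambda>0$ such that, for some special $H$, the ball $B(x,\lambda)$ has an $H$-structure of defect at most $1/\lambda$. We put $\rho(x)=0$ if there is no such $\lambda$.
\end{defi}

The special subgroups are proper and form finitely many conjugacy classes. There are none if $n$ is even and $n\neq6$.

We call a closed subgroup $H$ \emph{rigid} if the following holds: an algebraic curvature tensor on $\R^{n+1}$ with values in $\mathfrak h$ is zero as soon as all its values annihilate a common nonzero vector. Finite groups are rigid. So are the two factors ${\rm SU}(2)$ of ${\rm SO}(4)$, because the nonzero elements of their Lie algebras are invertible.

\begin{lemma}\label{lem:three}
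Let $H\neq G$ be a closed subgroup. Then $H^0$ is reducible on $\R^{n+1}$, or $H$ is rigid, or $H$ lies in a special subgroup.
\end{lemma}

\begin{proof}
Suppose that $H^0$ is irreducible and that a tensor $R\neq0$ violates rigidity. The common kernel of its values is a proper nonzero subspace, so $R$ is not $H^0$-invariant. By Theorem~\ref{th:Simons}, $H^0$ is one of the groups in Theorem~\ref{th:MS}, other than $G$, ${\rm Spin}(9)$ and ${\rm SU}(2)$.

If $H^0={\rm SU}(m+1)$ with $m\geq2$, then $H$ normalizes the product of $H^0$ with its centralizer, which is ${\rm U}(m+1)$. If $H^0$ is ${\rm Sp}(k+1)$ or ${\rm Sp}(k+1)\cdot{\rm U}(1)$ with $k\geq1$, the same argument applied to $[H^0,H^0]$ shows that $H$ normalizes ${\rm Sp}(k+1)\cdot{\rm Sp}(1)$. In the other cases, the normalizer of $H^0$ is itself special.
\end{proof}

\subsection{From loops to structures}

The next result is a converse to~\eqref{eq:move}. Its hypothesis allows the same error on very short loops as on long ones, and yet it yields a pointwise bound on a derivative. The proof averages Steiner points of convex sets, a device from the theory of Lipschitz selections; compare~\cite{Sh}.

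\begin{prop}\label{prop:select}
For every closed $H\subset G$ there are $\delta_H,C_H>0$ with the following property. Let $x\in N$, $\lambda>0$ and $0<\delta\leq\delta_H$. Suppose that, in some fixed frame of $E_x$, the holonomy of every loop at $x$ of length at most $6\lambda$ is within distance $\delta$ of $H$. Then $B(x,\lambda)$ has an $H$-structure of defect at most $C_H\delta/\lambda$.
\end{prop}

\begin{proof}
Use the frame to regard $w$ as an element of $\mathcal W_x$. Let $y\in B(x,\lambda)$. Two paths from $x$ to $y$ of length at most $3\lambda$ form a loop of length at most $6\lambda$. Hence the transports of $w$ along them differ by at most $\delta'=C\delta$, where $C$ depends on $H$.

For a unit vector $u\in\mathcal W_y$ and $t\in[\lambda,3\lambda]$, put
\[
F_t(u)=\sup_\gamma\,\langle u,P_\gamma w\rangle,\qquad F(u)=\frac1\lambda\int_\lambda^{2\lambda}F_t(u)\,dt,
\]
where $\gamma$ runs over the paths from $x$ to $y$ of length at most $t$. The function $t\mapsto F_t(u)$ is nondecreasing and varies by at most $\delta'$.

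Let $c$ be a path in the ball that starts at $y$ and has length $l\leq\lambda$. Concatenation gives $F_t(u)\leq F_{t+l}(P_cu)$ for $t\leq2\lambda$, so
\[
F(u)-F(P_cu)\leq\frac1\lambda\Big(\int_{2\lambda}^{2\lambda+l}-\int_\lambda^{\lambda+l}\Big)F_t(P_cu)\,dt\leq\frac{\delta'l}{\lambda}.
\]
Reversing $c$ gives the same bound for the opposite difference.

Let $d=\dim W$, and let $du$ be the uniform probability measure on the unit sphere of $\mathcal W_y$. By the last estimate, the section
\[
s(y)=d\int F(u)\,u\,du
\]
is locally Lipschitz, with $|\nR s|\leq d\delta'/\lambda$ almost everywhere. If $\gamma$ joins $x$ to $y$ and has length at most $\lambda$, then $|F(u)-\langle u,P_\gamma w\rangle|\leq\delta'$ for all $u$. Therefore $|s(y)-P_\gamma w|\leq d\delta'$.

Mollification and a partition of unity give a smooth section within $2d\delta'$ of the orbit $Gw$, with derivative at most $2d\delta'/\lambda$. If $\delta_H$ is small, we may compose it with the nearest point projection onto $Gw$. This projection is $G$-equivariant and has bounded derivative, so we obtain the required structure.
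\end{proof}

\section{Almost reducible rolling holonomy}

A parallel splitting of $E$ forces a complete manifold to have constant curvature one~\cite{Ga,CK}. We show that an almost parallel splitting still determines the topology of the universal cover.

\subsection{An almost parallel splitting implies a sphere}

The proof combines the function used in the exact case with the invariant cone argument of hyperbolic dynamics.

\begin{theorem}\label{th:red}
There is $\eps=\eps(n)>0$ with the following property. Suppose that the closed ball of radius $20$ about some $x\in N$ is compact. Let $E=V_1\oplus V_2$ be a smooth orthogonal splitting into nonzero subbundles, and assume that the projection $\Pi$ onto $V_1$ satisfies $\|\nR_X\Pi\|\leq\eps|X|$ for all $X$. Then $N$ is compact, and its universal cover is homeomorphic to $S^n$.
\end{theorem}

\begin{proof}
The constants implicit in $O(\cdot)$ depend only on $n$. Let $a$ and $b$ be the ranks of $V_1$ and $V_2$. We may assume that $a\geq b$, so that $a\geq2$. Put
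\[
e_1=\Pi e,\qquad e_2=e-e_1,\qquad\alpha=|e_1|^2,\qquad\xi=e_1-\alpha e.
\]
Then $\xi$ is tangent to $N$ and $|\xi|=|e_1||e_2|$. Its zero set is the union of $Z_1=\{\alpha=1\}$ and $Z_2=\{\alpha=0\}$.

\smallskip
\emph{Step 1: two sphere bundles.} The endomorphism $\nR_X\Pi$ is symmetric and exchanges $V_1$ and $V_2$. Hence
\begin{equation}\label{eq:dalpha}
|d\alpha(X)-2g(\xi,X)|=2\big|h\big((\nR_X\Pi)e_1,e_2\big)\big|\leq2\eps|\xi||X|.
\end{equation}
Write $\alpha=\sin^2\theta$ with $0\leq\theta\leq\pi/2$. Along a nonconstant trajectory of $\xi$, the angle $\theta$ increases by at least $1-\eps$ per unit length. Such a trajectory therefore has length at most $\pi/(2-2\eps)<1.8$. If it meets $B(x,18)$, it runs from a point of $Z_2$ to a point of $Z_1$.

We also have
\begin{equation}\label{eq:de}
\nR_Xe_1=\Pi X+(\nR_X\Pi)e.
\end{equation}
Along $Z_2$ the bundle $V_1$ lies in $TN$, so~\eqref{eq:de} shows that the section $e_1$ of $V_1$ vanishes transversally. Thus $Z_2$ is a submanifold of dimension $b-1$, its normal spaces make an angle $O(\eps)$ with $V_1$, and $\alpha$ has a nondegenerate minimum on each normal disc. In the same way, $Z_1$ has dimension $a-1$, its normal spaces make an angle $O(\eps)$ with $V_2$, and $\alpha$ has a nondegenerate maximum on each normal disc.

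Choose $\delta>0$ small, depending on $N$. Over $Z_j\cap B(x,17)$, the nearest point projections make $\{\alpha\leq\delta\}$ and $\{\alpha\geq1-\delta\}$ into bundles of small discs over $Z_2$ and $Z_1$. The tangent spaces of these discs still make an angle $O(\eps)$ with $V_1$ and $V_2$ respectively. Let $\Sigma=\{\alpha=1/2\}\cap B(x,14)$. Following $\xi$ to the levels $1-\delta$ and $\delta$, and then projecting, we get submersions
\[
f_1\colon\Sigma\to Z_1,\qquad f_2\colon\Sigma\to Z_2.
\]
They move points by less than $2$. Over $Z_j\cap B(x,12)$ they are bundles with fibers $S^{b-1}$ and $S^{a-1}$ respectively.

\smallskip
\emph{Step 2: $(f_1,f_2)$ is a local diffeomorphism.} Away from $Z_1\cup Z_2$ there is an orthogonal splitting $TN=T_1\oplus T_2\oplus\R\xi$, where $T_j=V_j\cap e_j^\perp$. By~\eqref{eq:de},
\[
\nR_\xi e_1=(1-\alpha)e_1+O(\eps|\xi|),\qquad\nR_\xi e_2=-\alpha e_2+O(\eps|\xi|).
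\]
Since $|\xi|\leq|e_j|$, the vectors $e_j/|e_j|$ have derivative $O(\eps)$ in the direction $\xi$. The same is then true of the orthogonal projections of $E$ onto $T_1$ and $T_2$.

Let $Y$ be a vector carried along a trajectory by the flow of $\xi$, and let $Y_j$ be its component in $T_j$. Modulo $e$, we have
\[
\nR_\xi Y=\nR_Y\xi\equiv\Pi Y-\alpha Y+(\nR_Y\Pi)e.
\]
Adding a constant multiple of $\xi$ to $Y$ changes neither $Y_1$ nor $Y_2$. At any given instant we may therefore assume $Y=Y_1+Y_2$, and we find
\begin{align*}
\nR_\xi Y_1&=(1-\alpha)Y_1+O(\eps)\big(|Y_1|+|Y_2|\big),\\
\nR_\xi Y_2&=-\alpha Y_2+O(\eps)\big(|Y_1|+|Y_2|\big).
\end{align*}
Where $|Y_1|=2|Y_2|\neq0$, the derivative of $\log(|Y_1|/|Y_2|)$ is $1+O(\eps)>0$. Hence, for $Y\notin\R\xi$, the condition $|Y_1|\geq2|Y_2|$ is preserved in forward time.

Let $Y\neq0$ be tangent to a fiber of $\{\alpha=\delta\}\to Z_2$. Its $T_2$-component is $O(\eps)|Y|$ by Step~1, and so is its $\xi$-component by~\eqref{eq:dalpha}. Thus $|Y_1|\geq2|Y_2|$. Likewise, vectors tangent to the fibers of $\{\alpha=1-\delta\}\to Z_1$ satisfy $|Y_2|\geq2|Y_1|$. The differential of the map between the two levels agrees with that of the flow modulo $\xi$. It follows that $\ker df_1\cap\ker df_2=0$. As $\dim\Sigma=\dim Z_1+\dim Z_2$, the claim is proved.

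\smallskip
\emph{Step 3: compactness.} A trajectory passing close to $x$ provides a point $z\in Z_2\cap B(x,2)$. By Step~2, the sphere $S=f_2^{-1}(z)$ covers, through $f_1$, a compact component $Z_1'\subset B(x,6)$ of $Z_1$. The set $\Sigma'=f_1^{-1}(Z_1')$ is compact and open in $\Sigma$. Its image $Z_2'=f_2(\Sigma')\subset B(x,10)$ is compact and open in $Z_2$. The fibers of $f_2$ over $Z_2'$ are connected, because $a\geq2$, so $\Sigma'=f_2^{-1}(Z_2')$.

The disc bundles over $Z_1'$ and $Z_2'$, together with the trajectories through $\Sigma'$ that join them, thus form a compact $n$-manifold without boundary. It must be all of $N$. So $N$ is compact, and it is homeomorphic to the double mapping cylinder of $Z_1\leftarrow\Sigma\to Z_2$.

\smallskip
\emph{Step 4: the universal cover.} The hypotheses now pass to the universal cover, so we may assume that $N$ is simply connected.

If $b\geq2$, then $\Sigma$, $Z_1$ and $Z_2$ are connected. The subgroup $f_{1*}\pi_1(S)$ is normal in $\pi_1(Z_1)$, and van Kampen's theorem identifies the quotient with $\pi_1(N)$. Hence $S\to Z_1$ has one sheet. By symmetry, $Z_2\cong S^{b-1}$. The map $(f_1,f_2)$ is then a diffeomorphism onto $Z_1\times Z_2$, and $N$ is homeomorphic to the join $S^{a-1}*S^{b-1}=S^n$.

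If $b=1$, choose a unit section $v$ of $V_2$. The function $h(v,e)$ has square $1-\alpha$. By Step~1, its only critical points are nondegenerate maxima and minima. Since $n\geq2$ and $N$ is connected, there is one of each. By Reeb's theorem, $N$ is homeomorphic to $S^n$.
\end{proof}

\subsection{Example: Rolling a twisted sphere}\label{ssec:twisted}

A twisted sphere is a manifold $D^n\cup_fD^n$, where $f$ is a diffeomorphism of $S^{n-1}$. For $n=2$, and for $n\geq6$ by~\cite{Sm}, every smooth manifold homeomorphic to $S^n$ is of this form. We give it a metric whose cross sections vary slowly, an idea familiar from the construction of manifolds with several tangent cones~\cite{CN}.

Let $g_0$ be the round metric of $S^{n-1}$. Let $\chi\colon\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. On $(0,\pi)\times S^{n-1}$ put
\[
g=dt^2+\sin^2t\;g_t,\qquad g_t=(1-\beta)g_0+\beta f^*g_0,\qquad\beta=\chi\big(\eps\log\tan(t/2)\big).
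\]
This metric is round near both ends, and it extends to $D^n\cup_fD^n$. So does the unit section $v=\cos t\;e-\sin t\;\partial_t$ of $E$. For $X$ tangent to $S^{n-1}$, we compute
\[
\nR_{\partial_t}v=0,\qquad\nR_Xv=-\tfrac12\sin t\;g_t^{-1}\dot g_tX.
\]
Since $\dot\beta\sin t=\eps\chi'$, we get $|\nR v|\leq C_f\eps$. A loop whose holonomy reverses $v$ has length at least $\pi/(C_f\eps)$. Hence every twisted sphere has metrics for which $\inf_x\ell(x)$ is arbitrarily large.

\section{Almost rigid rolling holonomy}

For a rigid group, the curvature~\eqref{eq:curv} can be recovered from the derivative of $\nR\sigma$. A small defect thus makes it small, though only in a negative Sobolev norm. We exploit this by the blow-up method of Anderson~\cite{An}. As $M$ may be collapsed, we follow Petersen, Wei and Ye~\cite{PWY} in using charts that need not be injective.

\subsection{Local regularity}

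Fix $p=2n$ and a small constant $\kappa=\kappa(n)>0$. Let $\B_s$ be the open ball of radius $s$ in $\R^n$, and let $\B=\B_1$. A \emph{chart of size $r$ centered at $y$} is a smooth map $\phi\colon\overline\B\to M$ with $\phi(0)=y$ such that $\bar g=r^{-2}\phi^*g$ satisfies
\[
\|\bar g-g_{\R^n}\|_{C^0}+\|\partial\bar g\|_{L^p}\leq\kappa.
\]
Since $p>n$, restricting and rescaling a chart gives charts of all smaller sizes.

Let $\X$ be a space form and $U\subset\X$ an open set. A sequence of smooth maps $\phi_i\colon U\to(M_i,g_i)$ is \emph{asymptotically isometric} if $\phi_i^*g_i\to g_\X$ uniformly and in $W^{1,p}(U)$. For large $i$, these maps are local diffeomorphisms.

\begin{lemma}\label{lem:local}
Let $H$ be rigid. Let $\phi_i$ be charts in $(M_i,g_i)$ of sizes $r_i\leq1$, centered at $y_i$, with $r_i\to r\geq0$. Suppose that $(\B,\phi_i^*g_i)$ has an $H$-structure of defect $\eps_i\to0$. Then, along a subsequence, there are asymptotically isometric maps from a ball of radius $1/4$ in the space form of curvature $r^2$ to $(M_i,r_i^{-2}g_i)$, sending the center to $y_i$.
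\end{lemma}

\begin{proof}
Let $\bar g_i=r_i^{-2}\phi_i^*g_i$. Solve $\Delta_{\bar g_i}u_i=0$ on $\B$ with $u_i={\rm id}$ on the boundary. As an operator $W^{2,p}\cap W_0^{1,p}\to L^p$, the Laplacian of $\bar g_i$ is a small perturbation of the Euclidean one, so $\|u_i-{\rm id}\|_{W^{2,p}}\leq C\kappa$. For small $\kappa$ we may therefore use $u_i-u_i(0)$ as coordinates. From now on, $\bar g_i$ is a metric on $\B_{3/4}$, within $C\kappa$ of the Euclidean metric in $W^{1,p}$, for which the coordinates are harmonic.

Trivialize $E$ by $e$ and the orthonormalized coordinate frame. The connection matrix $\Gamma_i$ of $\nR$ satisfies $|\Gamma_i|\leq C(1+|\partial\bar g_i|)$. The structure becomes a map $\sigma_i\colon\B_{3/4}\to Gw$, and the form $\tau_i=d\sigma_i+\Gamma_i\sigma_i$ satisfies
\[
|\tau_i|\leq C\eps_i,\qquad\mathcal R_i\,\sigma_i=d\tau_i+\Gamma_i\wedge\tau_i.
\]
By~\eqref{eq:curv}, $\mathcal R_i$ is an algebraic curvature tensor whose values annihilate $e$. On such tensors the linear map $\mathcal R\mapsto\mathcal R\,\sigma$ is injective for every $\sigma\in Gw$, because $H$ is rigid. It has a left inverse $\Psi(\bar g,\sigma)$ depending smoothly on the values of $\bar g$ and $\sigma$, which range in a compact set. Thus
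\[
\mathcal R_i=\Psi_i\,(d\tau_i+\Gamma_i\wedge\tau_i),\qquad|\Psi_i|\leq C,\qquad|\partial\Psi_i|\leq C(1+|\partial\bar g_i|).
\]
Writing $\Psi_i\,\partial\tau_i=\partial(\Psi_i\tau_i)-(\partial\Psi_i)\tau_i$, we obtain $\|\mathcal R_i\|_{W^{-1,p}}\leq C\eps_i$. In particular, ${\rm Ric}(\bar g_i)-(n-1)r_i^2\bar g_i$ tends to zero in $W^{-1,p}$.

In harmonic coordinates,
\[
\partial_c\big(\bar g_i^{cd}\,\partial_d\bar g_i\big)=-2\,{\rm Ric}(\bar g_i)+q(\bar g_i,\partial\bar g_i),
\]
where $q$ is quadratic in $\partial\bar g_i$. The last term is bounded in $L^{p/2}$, which embeds compactly in $W^{-1,p}$ because $p>n$. Along a subsequence, the right sides converge in $W^{-1,p}$ and the $\bar g_i$ converge uniformly. Subtracting the equations for $i$ and $j$ shows that
\[
\partial_c\big(\bar g_i^{cd}\,\partial_d(\bar g_i-\bar g_j)\big)\to0\quad\text{in }W^{-1,p}.
\]
By the interior $W^{1,p}$ estimate, the $\bar g_i$ converge in $W^{1,p}_{\rm loc}$.

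The limit has constant curvature $r^2$ in the sense of distributions. It solves the Einstein equation in harmonic coordinates, so it is smooth. Its exponential map at $0$ gives a local isometry from a ball of radius $1/3$ in the space form into $\B_{1/2}$. Restrict it to radius $1/4$ and compose with the harmonic charts.
\end{proof}

\subsection{Gluing the charts}

Let $\X$ be $\R^n$ or $S^n$, and let $0<s\leq1$. We say that a sequence $(M_i,g_i,y_i)$ is \emph{modeled on $\X$ at scale $s$} if the following holds. For every subsequence, and all points $y_i'$ at bounded distance from $y_i$, a further subsequence admits asymptotically isometric maps from a ball of radius $s$ in $\X$, sending the center to $y_i'$.

\begin{lemma}\label{lem:glue}
If $(M_i,g_i,y_i)$ is modeled on $\X$ at scale $s$, then the following holds along a subsequence.
\begin{itemize}
\item[a)] If $\X=\R^n$, there are asymptotically isometric maps $\B_3\to M_i$ sending $0$ to $y_i$.
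\item[b)] If $\X=S^n$, then $M_i$ is compact. For $n\geq3$ there is a local diffeomorphism $S^n\to M_i$.
\end{itemize}
\end{lemma}

\begin{proof}
We extend the maps over one cell at a time, using cells of diameter less than $s/10$.

In $\R^n$, take the cubes of a fine grid, one of them centered at $0$, and order them by the $\ell^1$-norm of their centers. Each cube after the first meets the union of the earlier ones in the union of its facets that face the origin. These facets have a common vertex.

In $S^n$, take the radial projection of the boundary of a simplicial polytope with small faces. By the shelling theorem of Bruggesser and Mani~\cite{BM}, the simplices can be ordered so that each one after the first meets the union of the earlier ones in a nonempty union of its facets. This union is the whole boundary only for the last simplex. In the other cases the facets have a common vertex.

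The hypothesis gives maps near the first cell. Suppose that asymptotically isometric maps $\phi_i$ have been defined near the union $K$ of the earlier cells, with images at bounded distance from $y_i$. Let $\Delta$ be the next cell and $F=K\cap\Delta$. Assume first that the facets in $F$ have a common vertex $z$.

Choose asymptotically isometric maps $\psi_i\colon B(z,s)\to M_i$ with $\psi_i(z)=\phi_i(z)$. For large $i$, every path from $\phi_i(z)$ of length less than $s/2$ lifts through $\psi_i$. Let $V$ be a small neighborhood of $F$, star-shaped about $z$. Lifting the images of the segments from $z$ gives smooth maps $t_i\colon V\to B(z,s)$ with
\[
\phi_i=\psi_i\circ t_i,\qquad t_i(z)=z.
\]
The $t_i$ are local diffeomorphisms whose metric distortion tends to $1$. Away from $\partial V$ they are injective on balls of a fixed radius, as one sees by lifting segments to construct the inverse. They also satisfy the transformation rule
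\[
\partial^2t_i=\Gamma(\phi_i^*g_i)\,\partial t_i-\big(\Gamma(\psi_i^*g_i)\circ t_i\big)\,\partial t_i\,\partial t_i
\]
for Christoffel symbols. Hence they are bounded in $W^{2,p}_{\rm loc}$, and a subsequence converges in $C^1_{\rm loc}$. The same rule then gives convergence in $W^{2,p}_{\rm loc}$. The limit is the restriction of an isometry of $\X$ fixing $z$. Composing $\psi_i$ with this isometry, we may assume that $t_i\to{\rm id}$.

Take a cutoff function $\chi$, with compact support in $V$ and equal to $1$ near $F$. In fixed coordinates on $B(z,s)$, the maps
\[
\psi_i\circ\big(\chi t_i+(1-\chi)\,{\rm id}\big)
\]
are asymptotically isometric near $\Delta$ and equal to $\phi_i$ near $F$. They extend $\phi_i$ to a fixed neighborhood of $K\cup\Delta$. Finitely many such steps prove a).

For b), it remains to treat the last simplex, where $F=\partial\Delta$. Let $z$ be a vertex, $F_0$ the union of the facets through $z$, and $F_1$ the opposite facet. Construct $t_i$ near $F_0$ as before. Construct a second lift near $F_1$, using the segments from a vertex $z'$ of $F_1$ and starting at $t_i(z')$. If $n\geq3$, the set $F_0\cap F_1=\partial F_1$ is connected, so the two lifts agree near it. The argument above then extends $\phi_i$ to a local diffeomorphism $S^n\to M_i$, which is onto.

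If $n=2$, the two lifts agree near $z'$, so both can be assumed to converge to the identity. Let $K'$ and $\Delta'$ be small closed neighborhoods of $K$ and $\Delta$. For large $i$,
\[
\phi_i(\partial K')\subset\psi_i({\rm int}\,\Delta'),\qquad\psi_i(\partial\Delta')\subset\phi_i({\rm int}\,K').
\]
The compact set $\phi_i(K')\cup\psi_i(\Delta')$ is therefore open, and it equals $M_i$.
\end{proof}

\subsection{A rigid structure implies a sphere}

\begin{theorem}\label{th:rigid}
Let $H$ be rigid, and let $x_i\in M_i$, $R_i\to\infty$ and $\eps_i\to0$. Suppose that, for every chart $\phi$ of size at most $1$ centered in $B(x_i,R_i)$, the manifold $(\B,\phi^*g_i)$ has an $H$-structure of defect at most $\eps_i$. Then the universal cover of $M_i$ is diffeomorphic to $S^n$ for infinitely many $i$.
\end{theorem}

\begin{proof}
Charts in a cover project to charts, so we may assume that $M_i$ is simply connected. Let $r_i(y)\leq1$ be the supremum of the sizes, at most $1$, of the charts centered at $y$. The exponential map shows that $r_i$ has a positive lower bound on each compact subset of $M_i$. We claim that on $B(x_i,R_i-1)$ there is such a bound independent of $i$.

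Otherwise, along a subsequence, there are points of these balls where $r_i$ takes values $a_i\to0$. Put $k_i=a_i^{-1/2}$ and start at such a point. Whenever the current point $y$ is within $k_ir_i(y)$ of a point $y'$ with $r_i(y')<r_i(y)/2$, move to $y'$. The total displacement is at most $2\sqrt{a_i}$, so the process stops at some point $y_i$. With $b_i=r_i(y_i)\leq a_i$, we have for large $i$
\[
r_i\geq b_i/2\quad\text{on}\quad B(y_i,k_ib_i)\subset B(x_i,R_i).
\]
Lemma~\ref{lem:local}, applied to charts of size $b_i/4$, shows that $(M_i,b_i^{-2}g_i,y_i)$ is modeled on $\R^n$ at scale $1/16$. By Lemma~\ref{lem:glue}~a), for some large $i$ there is a chart of size $2b_i\leq1$ centered at $y_i$. This contradicts the definition of $b_i$ and proves the claim.

Thus there are charts of a fixed size $r>0$ at all points of $B(x_i,R_i-1)$. By Lemma~\ref{lem:local}, the sequence $(M_i,g_i,x_i)$ is modeled on $S^n$ at scale $r/4$. Now apply Lemma~\ref{lem:glue}~b). For $n\geq3$, the local diffeomorphism $S^n\to M_i$ is a covering, hence a diffeomorphism. For $n=2$, the manifold $M_i$ is a compact simply connected surface.
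\end{proof}

\section{The control length}

\subsection{The uniform estimate}

\begin{theorem}\label{th:main}
For every $n\geq2$ there is a constant $C=C(n)$ with the following property. Let $M$ be a complete oriented Riemannian $n$-manifold whose universal cover is not homeomorphic to $S^n$. Then, for every $x\in M$,
\[
C^{-1}\big(1+\rho(x)\big)\leq\ell(x)\leq C\big(1+\rho(x)\big).
\]
\end{theorem}

\begin{proof}
We begin with the lower bound. Since $\nR_Xe=X$, a loop whose holonomy reverses $e$ has length at least $\pi$, so $\ell(x)\geq\pi$. Suppose that $B(x,\lambda)$ has an $H$-structure of defect at most $1/\lambda$. Loops at $x$ shorter than $2\lambda$ stay in this ball, and~\eqref{eq:move} gives
\[
\ell(x)\geq\lambda\min\{2,{\rm diam}\,G/H\}.
\]
As there are finitely many special groups up to conjugation, the lower bound follows.

Suppose that the upper bound fails. Then there are manifolds $M_i$ as in the statement and points $x_i\in M_i$ with $\ell(x_i)>i(1+\rho(x_i))$. The numbers $\lambda_i=\sqrt i\,(1+\rho(x_i))$ are finite and satisfy
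\begin{equation}\label{eq:scales}
\lambda_i\to\infty,\qquad\lambda_i>\rho(x_i),\qquad\ell(x_i)/\lambda_i\to\infty.
\end{equation}
Fix a frame of $E_{x_i}$, and let $S_i(t)\subset G$ be the set of holonomies of the loops at $x_i$ of length at most $t\lambda_i$. These sets are symmetric, and $S_i(t)S_i(t')\subset S_i(t+t')$.

Fix a nonprincipal ultrafilter $\omega$; the words ``almost all $i$'' will refer to it. Let $H$ be the closure of the set of limits $\lim_\omega a_i$, where $a_i\in S_i(t)$ for some $t$ independent of $i$. This is a closed subgroup of $G$.

\smallskip
\emph{Case 1: $H\neq G$.} Along a subsequence, $S_i(6)$ lies within a distance $\delta_i\to0$ of $H$, with $\delta_i>0$. We go through the alternatives of Lemma~\ref{lem:three}.

If $H$ lies in a special group, apply Proposition~\ref{prop:select} to that group. For large $i$ it gives $\rho(x_i)\geq\lambda_i$, contrary to~\eqref{eq:scales}.

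In the other two cases, the same proposition gives $H$-structures on $B(x_i,\lambda_i)$ whose defects tend to zero. If $H$ is rigid, we pull them back to the charts centered in $B(x_i,\lambda_i-2)$. Theorem~\ref{th:rigid} then contradicts the assumption on $M_i$.

If $H^0$ is reducible, pass to a connected finite cover $N_i$ of $B(x_i,\lambda_i)$ on which the structure lifts to an $H^0$-structure. A proper nonzero invariant subspace of $H^0$ gives a splitting of $E$ over $N_i$, to which Theorem~\ref{th:red} applies for large $i$. Hence $N_i$ is compact, so $B(x_i,\lambda_i)=M_i$, and the universal cover of $M_i$ is homeomorphic to $S^n$. This is again a contradiction.

\smallskip
\emph{Case 2: $H=G$.} Now every rotation can be approximated by loops of length comparable to $\lambda_i$. To reach it exactly, we adapt Goto's proof of Yamabe's theorem~\cite{Go}.

Let $\mathfrak a$ be the set of $A\in\mathfrak g$ with the following property. For every $\delta>0$ there is $t$ such that, for almost all $i$, some continuous curve $c\colon[-1,1]\to S_i(t)$ satisfies ${\rm dist}(c(s),\exp sA)\leq\delta$ for all $s$. Reparametrizing curves and taking powers shows that $\mathfrak a$ is stable under scalar multiplication. It is stable under addition by the Lie product formula, and under ${\rm Ad}(G)$ because $H=G$. So $\mathfrak a$ is an ideal.

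Suppose that $\mathfrak a=\mathfrak g$, and take a basis $A_1,\dots,A_d$. The map
\[
(s_1,\dots,s_d)\mapsto\exp(s_1A_1)\cdots\exp(s_dA_d)
\]
is a local diffeomorphism at $0$. By Brouwer's theorem, the image of every continuous map uniformly close enough to it contains a fixed neighborhood $U$ of the identity. Hence $U\subset S_i(t)$ for some $t$ and almost all $i$. Since $U^k=G$ for some $k$, we get $\ell(x_i)\leq kt\lambda_i$, contrary to~\eqref{eq:scales}.

There is therefore a simple factor $G_1$ of $G$ with $\mathfrak g_1\cap\mathfrak a=0$. Its centralizer $K$ is finite for $n\neq3$, and is the other factor ${\rm SU}(2)$ for $n=3$. In either case $K$ is rigid. Let $T_i$ be the path component of the identity in $S_i(1)$. We claim that
\begin{equation}\label{eq:paths}
\lim_\omega\ \sup_{a\in T_i}{\rm dist}(a,K)=0.
\end{equation}

If not, there are continuous curves $c_i$ in $S_i(1)$ that start at the identity and whose endpoints have a limit $a\notin K$. Choose $b\in G_1$ that does not commute with $a$. Given a small $\delta>0$, choose $t$ and elements $b_i\in S_i(t)$ within $\delta^2$ of $b$ for almost all $i$. The curve
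\[
c_i'=c_i\,b_i\,c_i^{-1}b_i^{-1}
\]
lies in $S_i(2t+2)$, starts at the identity, and stays within $2\delta^2$ of $G_1$. For almost all $i$, it leaves the ball of radius $\delta$ about the identity. Stop it at its first exit point $\exp(\delta A_i)$. Then $|A_i|=1$, and $A_i$ is within $O(\delta)$ of $\mathfrak g_1$.

The translates $\exp(j\delta A_i)\,c_i'$, for integers $|j|\leq1+1/\delta$, join into a continuous curve. It lies in $S_i(t')$ for some $t'$ independent of $i$, and it can be parametrized so as to stay within $2\delta$ of $\exp(sA_i)$ for $|s|\leq1$. Consequently, every accumulation point of $\lim_\omega A_i$ as $\delta\to0$ is a unit vector of $\mathfrak g_1\cap\mathfrak a$. This is impossible, and~\eqref{eq:paths} is proved.

Pass to a subsequence along which $T_i$ lies within $\delta_i\to0$ of $K$, with $\delta_i>0$. Let $\phi$ be a chart of size at most $1$ centered at $y\in B(x_i,\lambda_i/4)$. Transport our frame to $y$ along a minimizing geodesic. In $(\B,\phi^*g_i)$, dilations contract each loop at $0$ of length at most $12$ through loops of length at most $24$. Conjugating their images by the geodesic gives a continuous family of loops at $x_i$, of length at most $\lambda_i/2+24\leq\lambda_i$ for large $i$. The holonomy of the original loop therefore lies in $T_i$.

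Proposition~\ref{prop:select}, with $\lambda=2$, now gives a $K$-structure of defect at most $C_K\delta_i$ on all of $(\B,\phi^*g_i)$. By Theorem~\ref{th:rigid}, some $M_i$ is covered by $S^n$. This last contradiction completes the proof.
\end{proof}

If $\rho(x)=\infty$, the Arzel\`a--Ascoli theorem gives a parallel $H$-structure on $M$ for a special group $H$. So Theorem~\ref{th:main} contains the criterion of Theorem~\ref{th:known} for the manifolds to which it applies. We record two of its quantitative consequences.

\begin{coro}\label{cor:even}
Let $n$ be even and $n\neq6$. There is $C=C(n)$ such that, for every $M$ as in Theorem~\ref{th:main}, any state over $x\in M$ can be joined to any state over $y\in M$ by a rolling curve of length at most ${\rm dist}(x,y)+C$.

If also $n\neq4$, then a compact simply connected $n$-manifold is homeomorphic to $S^n$ if and only if the control lengths of its metrics have no common finite bound.
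\end{coro}

\begin{proof}
Here $\rho=0$. Roll along a suitable loop at $x$, and then along a minimizing geodesic to $y$. The second statement follows from the first and from Subsection~\ref{ssec:twisted}.
\end{proof}

The next statement is a quantitative form of the construction of a Sasakian structure in~\cite[Section 4]{CGKM}.

\begin{coro}\label{cor:sas}
Let $n\equiv1\pmod4$. There is $C=C(n)$ such that, if $M$ is as in Theorem~\ref{th:main} and $C\leq L\leq\ell(x)$ with $L$ finite, then $B(x,L/C)$ has an almost contact metric structure $(Z,J,g)$ with
\[
|\nabla_XZ-JX|\leq\frac CL,\qquad\big|(\nabla_XJ)Y-g(Y,Z)X+g(X,Y)Z\big|\leq\frac CL
\]
for all unit vectors $X,Y$. Moreover, $g(Z,\cdot)$ is a contact form on this ball.
\end{coro}

\begin{proof}
In these dimensions, complex conjugation reverses the orientation of $\R^{n+1}$, so the special groups are just the conjugates of ${\rm U}(m+1)$. Theorem~\ref{th:main} gives an orthogonal complex structure $J^{\rm R}$ on $E$, over a ball of radius comparable to $L$, with $|\nR J^{\rm R}|=O(1/L)$. Define $Z$ and $J$ by
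\begin{equation}\label{eq:J}
J^{\rm R}e=Z,\qquad J^{\rm R}Y=JY-g(Y,Z)e.
\end{equation}
The two expressions to be estimated are $(\nR_XJ^{\rm R})e$ and the tangential part of $(\nR_XJ^{\rm R})Y$. By the first estimate, the differential of $g(Z,\cdot)$ equals $2g(J\cdot,\cdot)+O(1/L)$. It is nondegenerate on $Z^\perp$ when $L$ is large.
\end{proof}

\subsection{Example: Rolling a contact manifold}

Let $M$ be compact, with a contact form $\eta$ and Reeb field $Z$. Choose a metric $g_D$ and an orthogonal complex structure $J$ on $D=\ker\eta$ such that $d\eta=2g_D(J\cdot,\cdot)$. For $a\geq1$, consider Tanno's deformation~\cite{Ta}
\[
g_a=a^2\eta\otimes\eta+a\,g_D.
\]
A local unitary frame of $D$, divided by $\sqrt a$, forms together with $Z/a$ an orthonormal frame for $g_a$. Its structure functions differ by $O(a^{-1/2})$ from the structure constants of the Heisenberg group. By Koszul's formula, the same holds for the connection coefficients.

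Define $J^{\rm R}$ by~\eqref{eq:J}, using $g_a$ and $Z/a$. On the Heisenberg group this complex structure is parallel~\cite[Section 4]{CGKM}. Hence on $(M,g_a)$ we have $|\nR J^{\rm R}|=O(a^{-1/2})$. At every point, $\rho$ and $\ell$ are therefore at least a constant multiple of $\sqrt a$.

Thus the term $\rho$ in Theorem~\ref{th:main} cannot be omitted in any odd dimension. The example also shows that the control length is unbounded on every compact manifold with a contact form, whether or not it admits a Sasakian metric.

\end{document}
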